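# How many slices does the nearest neighbor rule need?

Claude

*Autonomous unpublished manuscript*

**Abstract.** For feature densities $\mu$ that are not bounded from below, Gadat, Klein and Marteau approach the minimax classification rate by cutting $\mathbb R^d$ into about $\log n$ slices, each with its own number of neighbors. We ask how many slices are needed under their assumptions, when the slice may be selected in any way that ignores the labels. For majority and weighted votes, we determine the best worst-case risk for every list of neighborhood sizes. If $\mathbb P(\mu(X)<u)\lesssim u^g$, the required number of slices is $1$, $\log^*n$, of order $\log\log n$, or of order $\log n$, according to $g$. We then allow an arbitrary function of the ordered labels on each slice. A single sequential vote, which sees no distance, is minimax if $g>1/(2+d)$. If $g<1/(2+d)$ and $d\ge2$, the best rate with $J$ slices is $(\ell_J(n)/n)^g$, where $\ell_J$ is the $J$-fold logarithm, so that $\log^*n$ slices are necessary and sufficient. On the line this obstruction disappears, and a single vote built on the runs test is minimax.

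## 1. Introduction

In binary supervised classification, one predicts the label $Y\in\{0,1\}$ of a point $X\in\mathbb R^d$ from $n$ independent copies $(X_i,Y_i)$ of $(X,Y)$. The nearest neighbor rule uses very little of this sample. It sorts the observations by distance to $X$, discards their positions, and applies a fixed function to the resulting sequence of labels.

This economy has a cost when the density $\mu$ of $X$ has tails. Gadat, Klein and Marteau [GKM16] studied this situation under a minimal mass assumption and a tail assumption. They introduced the *sliced* rule, in which the number $k$ of neighbors depends on the dyadic level of $\mu(X)$. Local choices of $k$ fall into three families.

- *Choices based on the density.* Besides [GKM16], see [CBS20], where $\mu$ is estimated from unlabeled data.
- *Choices based on distances.* Kpotufe [Kpo11] balances $k^{-1/2}$ against the distance to the $k$-th neighbor. Zhao and Lai [ZL21] count the observations in a fixed ball. For power tails and second-order smoothness, they find the minimax exponent and the exponent of the best constant $k$.
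- *Choices based on labels.* The rule of [BDFM19] stops when one class leads by about $\sqrt{k\log n}$ votes. In [RCS21], a label-driven choice with a data-driven calibration attains the minimax rate under a tail condition, up to logarithmic factors.

The first two families pass information about the design to the vote, and the known bounds for the third lose logarithms. We ask how much of this information is really needed. A rule with $J$ slices may inspect $\mu$ and all the positions, but it must then apply one of $J$ fixed votes to the ordered labels. What is the smallest $J$ that allows the minimax rate? To our knowledge, this question has not been studied.

For tails $\mathbb P(\mu(X)<u)\lesssim u^g$ with $0<g\le1$, put
$$g_c=\frac1{2+d},\qquad \rho=\frac{1-gd}{2g}.$$
The answer is as follows. The entries involving $\log^*n$ and $\log\log n$ are sharp up to an additive constant.

| Tail exponent | Majority or weighted votes | Arbitrary votes |
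|---|---|---|
| $g>1/d$ | $1$ | $1$ |
| $g=1/d$ | $\log^*n$ | $1$ |
| $g_c<g<1/d$ | $\log\log n/\log(1/\rho)$ | $1$ |
| $g=g_c$ | order $\log n$ | $O(\log n)$; exact order left open |
| $g<g_c$ | $\log\log n/\log\rho$ | $\log^*n$ if $d\ge2$; $1$ if $d=1$ |

Three groups of results lead to this table.

**Linear votes.** For general tails, one integral gives the best worst-case risk for any list of neighborhood sizes. Decreasing weights do not improve on plain majorities.

**Sequential votes.** A stopping boundary replaces the cost of an oversized neighborhood by its logarithm. For $g>g_c$, the ordered labels alone then give the minimax rate, with no logarithmic loss.

**Heavy tails and the role of the dimension.** For $g<g_c$ and $d\ge2$, we prove a matching lower bound over all functions of the ordered labels, for every $J$. For $d=1$, we show that the labels reveal enough of the design to make slicing unnecessary.

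Section 2 describes the setting. Section 3 treats general tails, and Section 4 counts the slices for power tails. The proofs are in Appendix A. Appendix B transfers the upper bounds to the two-sample model.

We write $a\lesssim b$ if $a\le Cb$, where $C$ depends only on $d$ and the parameters of the assumptions, and $a\asymp b$ if also $b\lesssim a$. In particular, constants never depend on $n$, on $J$ or on the votes. Balls $B(x,r)$ are closed and Euclidean, and $n\ge4$. We set $\ell_0(n)=n$, $\ell_j(n)=\max\{1,\log\ell_{j-1}(n)\}$ and $\log^*n=\min\{j:\ell_j(n)=1\}$.

## 2. Statistical setting and sliced classifiers

### 2.1. The classification problem

Let $\eta(x)=\mathbb E[Y\mid X=x]$ and $f=2\eta-1$. The Bayes classifier is $\Phi^*=\mathbf 1_{\{f>0\}}$, and the excess risk of a classifier $\Phi$ is
$$\mathcal E(\Phi)=\mathbb E\big[|f(X)|\,\mathbf 1_{\{\Phi(X)\ne\Phi^*(X)\}}\big].$$
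Given $x$, let $(X_{(i)},Y_{(i)})_{i\le n}$ be the sample sorted by distance to $x$. Ties have probability zero, since $X$ has a density. We write
$$R_k=\|X_{(k)}-x\|,\qquad Z_i=2Y_{(i)}-1,\qquad S_k=Z_1+\dots+Z_k .$$

### 2.2. Votes and slices

**Definition 2.1.** A *vote* is a map $\varphi:\{-1,1\}^n\to\{0,1\}$. It is *linear* if $\varphi(z)=\mathbf 1_{\{\sum w_iz_i>0\}}$ with $w_1\ge\dots\ge w_n\ge0$ and $\sum w_i=1$. Its *size* is then $1/\sum w_i^2\in[1,n]$.

The majority among $k$ neighbors is a linear vote of size $k$. The optimal nonnegative weights of [Sam12] also define linear votes.

**Definition 2.2.** A *rule with $J$ slices* has the form
$$\Phi(x)=\varphi_{\hat\jmath(x)}(Z_1,\dots,Z_n).$$
The votes $\varphi_1,\dots,\varphi_J$ depend only on $n$ and on the parameters of the assumptions. The *selector* $\hat\jmath(x)$ is any measurable function of $(x,X_1,\dots,X_n)$, and may also depend on $\mu$.

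This covers the sliced rule of [GKM16], with either the true density or an estimate of it. Our lower bounds allow selectors that know $\mu$. Our upper bounds use selectors that depend only on the distances $R_k$.

### 2.3. Assumptions

We use the assumptions of [GKM16], with constants $\alpha>0$, $L,C_0\ge1$ and $0<\kappa\le1$ fixed across the class.

**A1** (Smoothness). $\eta$ is $L$-Lipschitz on $\mathbb R^d$.

**A2** (Margin). $\mathbb P(0<|\eta(X)-1/2|\le t)\le C_0t^\alpha$ for all $t>0$.

**A3** (Minimal mass). $\mathbb P_X(B(x,r))\ge\kappa\mu(x)r^d$ for all $x$ and all $r\le1$.

**A4** (Tail). $\mathbb P(\mu(X)<u)\le C_0\psi(u)$ for all $u>0$.

Here $\psi(1)=1$, $\psi(\infty)=\infty$ and, for some $g_0>0$,
$$s^{g_0}\psi(u)\le\psi(su)\le s\,\psi(u)\qquad(s\ge1,\ u>0).\tag{2.1}$$
Let $\mathcal F$ be the class of laws satisfying A1–A4, and let $\delta_n=\inf_\Phi\sup_{\mathcal F}\mathcal E(\Phi)$ be its minimax risk. We write $W_n(J)$ for the same infimum over rules with $J$ slices, and $V_n(J)$ when the votes must also be linear.

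In all lower bounds, $C_0$ is assumed large enough and $\kappa$ small enough in terms of $(d,\alpha,g_0)$. The upper bounds hold for all values of the constants.

## 3. General tails

For $\theta:(0,1]\to[1,\infty]$, define
$$I_n(\theta)=\int_0^1\min\Big\{t^\alpha,\ \psi\Big(\frac{\theta(t)}{nt^{2+d}}\Big)\Big\}\,dt .$$
For a finite list $\mathcal K\subset[1,n]$, put
$$k(t)=\min\{k\in\mathcal K:k\ge t^{-2}\},\qquad\theta_{\mathcal K}(t)=t^2k(t),$$
with $\min\emptyset=\infty$. Detecting a margin $t$ takes about $t^{-2}$ labels, and $\theta_{\mathcal K}(t)$ is the factor by which the list overshoots this number.

### 3.1. Linear votes

**Theorem 3.1.**

i) *We have $\delta_n\asymp I_n(1)$. The lower bound holds even if $\mu$ is known.*

ii) *Every sliced rule whose votes are linear, with sizes in $\mathcal K$, satisfies $\sup_{\mathcal F}\mathcal E(\Phi)\gtrsim I_n(\theta_{\mathcal K})$.*

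iii) *Let $\mathcal K\subset\{1,\dots,n\}$, and let $\hat k\in\mathcal K$ minimize $\max\{R_k,k^{-1/2}\}$. The majority among $\hat k$ neighbors satisfies $\sup_{\mathcal F}\mathcal E(\Phi)\lesssim I_n(\theta_{\mathcal K})$.*

Part i) serves as a benchmark. For power tails, results of this kind are in [GKM16, ZL21, RCS21]. The selector in iii) is the balance of [Kpo11], restricted to the list.

### 3.2. Sequential votes

For an integer $K\le n$, let $\mathcal D_K$ consist of $K$ and the powers of two below $K$. Put
$$b_k=\sqrt{(\alpha+2)\,k\log(K/k)}.$$
The *sequential vote with horizon $K$* stops at the first $k\in\mathcal D_K$ with $|S_k|\ge b_k$, and returns $\mathbf 1_{\{S_k>0\}}$. It always stops, because $b_K=0$. The stopping principle is that of [BDFM19]. Boundaries of this shape come from sequential allocation [Lai87, AB09].

**Theorem 3.2.** *Let $\mathcal K\subset\{1,\dots,n\}$. Let $(\hat K,\hat k)$ minimize*
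$$\max\Big\{R_k,\ \sqrt{(1+\log(K/k))/k}\Big\}\qquad\text{over }K\in\mathcal K,\ k\in\mathcal D_K,\tag{3.1}$$
*and apply the sequential vote with horizon $\hat K$. This rule has $\#\mathcal K$ slices, and*
$$\sup_{\mathcal F}\mathcal E(\Phi)\lesssim I_n(1+\log\theta_{\mathcal K}).$$

The vote is not told $\hat k$. If $\mathcal K$ is a singleton, the rule therefore depends on the ordered labels only.

## 4. The number of slices for power tails

From now on $\psi(u)=u^g$ with $0<g\le1$. Put $\epsilon_n=n^{-1/(2+d+\alpha/g)}$. The two terms in the integrand of $I_n(1)$ cross at $t=\epsilon_n$, so
$$\delta_n\asymp\begin{cases}\epsilon_n^{1+\alpha}&\text{if }g>g_c,\\ n^{-g}\log n&\text{if }g=g_c,\\ n^{-g}&\text{if }g<g_c.\end{cases}$$

### 4.1. Linear votes

**Theorem 4.1.**

i) *If $g>1/d$, then $V_n(1)\asymp\delta_n$.*

ii) *If $g=1/d$, then $V_n(J)\asymp\delta_n\,\ell_J(n)^{(1+\alpha)/(1+\alpha+2g)}$. Hence $V_n(J_n)=O(\delta_n)$ if and only if $J_n\ge\log^*n-O(1)$.*

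iii) *If $g<1/d$ and $g\ne g_c$, then $V_n(J)\asymp n^{-\gamma_J}$, where*
$$\frac1{\gamma_J}=\frac1g+\frac2{(1+\alpha)s_J},\qquad s_J=1+\rho+\dots+\rho^{J-1}.$$
*Hence $V_n(J_n)=O(\delta_n)$ if and only if $J_n\ge\log\log n/|\log\rho|-O(1)$.*

iv) *If $g=g_c$, then $V_n(J_n)=O(\delta_n)$ if and only if $\liminf J_n/\log n>0$.*

For $J=1$, the exponents are the Lipschitz analogues of those in [ZL21]. The optimal lists in iii) follow a recursion of the same form as the grids used for batched bandits [PRCS16].

**Example 4.1.** On the line, the Laplace tail has $g=1$, and the corresponding class needs $\log^*n$ linear votes. The Cauchy tail in $\mathbb R^d$ has $g=1/(d+1)$ and $\rho=1/2$. Its class needs $\log_2\log n$ linear votes in every dimension.

### 4.2. Arbitrary votes

**Theorem 4.2.**

i) *If $g>g_c$, the sequential vote with horizon $\lceil\epsilon_n^{-2}\rceil$ is minimax. Thus $W_n(1)\asymp\delta_n$.*

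ii) *If $g<g_c$ and $d\ge2$, then for all $J\ge1$,*
$$W_n(J)\asymp\Big(\frac{\ell_J(n)}n\Big)^g,$$
*and sequential votes attain this rate. Hence $W_n(J_n)=O(\delta_n)$ if and only if $J_n\ge\log^*n-O(1)$.*

In case ii), no function of the ordered labels can beat $(\log n/n)^g$, and each further slice replaces the remaining logarithm by its own logarithm.

The lower bound uses pairs of cubes on which $f$ is perturbed in opposite directions. The pairs lie far apart on a line, and each pair is split in a direction orthogonal to this line. Seen from any other pair, the two perturbations cancel. This is the mechanism behind objects with vanishing projections in tomography [SSW77]. A query then sees a short anomaly followed by independent, identically distributed labels. A vote that reacts to such anomalies raises too many false alarms to be used where the density is much larger.

### 4.3. The one-dimensional case

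On the line there is no orthogonal direction in which to hide a perturbation. A typical query in a difficult part of the tail sees many other anomalies, and can detect them collectively.

Let $K\le n/4$ be a power of two, and put $\lambda=1+\log K$. Say that $K$ is *accepted* if
$$\max_{k\le K}\frac{|S_k-(k/K)S_K|}{\sqrt k}\le\lambda\qquad\text{and}\qquad\sum_{i<K}Z_iZ_{i+1}-\frac{S_K^2}K\le\lambda\sqrt K.\tag{4.1}$$
The first test is in the style of Lepski [Lep90]. The second is a one-sided runs test [WW40]. The value $K=1$ is always accepted. The *runs vote* returns $\mathbf 1_{\{S_K>0\}}$ for the largest accepted $K$. It has no tuning parameter.

**Theorem 4.3.** *If $d=1$ and $g<1/3$, the runs vote satisfies $\sup_{\mathcal F}\mathcal E(\Phi)\lesssim n^{-g}$. Thus $W_n(1)\asymp\delta_n$.*

**Remark 4.1.** We have not determined the number of arbitrary votes needed at the single exponent $g=g_c$. Theorem 4.1 iv) shows that $O(\log n)$ are enough.

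## References

[AB09] J.-Y. Audibert and S. Bubeck. Minimax policies for adversarial and stochastic bandits. *COLT*, 2009.

[AT07] J.-Y. Audibert and A. B. Tsybakov. Fast learning rates for plug-in classifiers. *Ann. Statist.* 35, 2007.

[BDFM19] A. Balsubramani, S. Dasgupta, Y. Freund and S. Moran. An adaptive nearest neighbor rule for classification. *NeurIPS*, 2019.

[CBS20] T. I. Cannings, T. B. Berrett and R. J. Samworth. Local nearest neighbour classification with applications to semi-supervised learning. *Ann. Statist.* 48, 2020.

[GKM16] S. Gadat, T. Klein and C. Marteau. Classification in general finite dimensional spaces with the $k$-nearest neighbor rule. *Ann. Statist.* 44, 2016. We refer to the version arXiv:1411.0894.

[Kpo11] S. Kpotufe. $k$-NN regression adapts to local intrinsic dimension. *NIPS*, 2011.

[Lai87] T. L. Lai. Adaptive treatment allocation and the multi-armed bandit problem. *Ann. Statist.* 15, 1987.

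[Lep90] O. V. Lepski. On a problem of adaptive estimation in Gaussian white noise. *Theory Probab. Appl.* 35, 1990.

[PRCS16] V. Perchet, P. Rigollet, S. Chassang and E. Snowberg. Batched bandit problems. *Ann. Statist.* 44, 2016.

[RCS21] H. W. J. Reeve, T. I. Cannings and R. J. Samworth. Adaptive transfer learning. *Ann. Statist.* 49, 2021.

[Sam12] R. J. Samworth. Optimal weighted nearest neighbour classifiers. *Ann. Statist.* 40, 2012.

[SSW77] K. T. Smith, D. C. Solmon and S. L. Wagner. Practical and mathematical aspects of the problem of reconstructing objects from radiographs. *Bull. Amer. Math. Soc.* 83, 1977.

[WW40] A. Wald and J. Wolfowitz. On a test whether two samples are from the same population. *Ann. Math. Statist.* 11, 1940.

[ZL21] P. Zhao and L. Lai. Minimax rate optimal adaptive nearest neighbor classification and regression. *IEEE Trans. Inform. Theory* 67, 2021.

## Appendix A. Proofs

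We call $(X_1,\dots,X_n)$ the design. Given the query and the design, the $Z_i$ are independent with means $f(X_{(i)})$. We may assume that $n$ is large, and we abbreviate $\ell_j(n)$ to $\ell_j$. Lemmas A.1–A.4 are proved in Section A.5.

### A.1. Proofs of the lower bounds

#### A.1.1. Theorem 3.1, lower bounds in i) and ii)

We use a hypercube construction as in [AT07, GKM16], with all scales present at once and a biased prior. For i), read $k(t)=t^{-2}$ and $\theta=1$. For ii), read $\theta=\theta_{\mathcal K}$.

**The density.** For $i\ge0$, put $t_i=2^{-i}$ and
$$a_i=\min\Big\{\frac{k(t_i)}{nt_i^d},\ \psi^{-1}(t_i^\alpha)\Big\}\le1 .$$
Since $k(t)/t^d$ is nonincreasing, $I_n(\theta)\lesssim\sum_it_i\psi(a_i)$.

Level $i$ consists of $\lceil\psi(a_i)/a_i\rceil$ disjoint unit cubes, each divided into subcubes of side $t_i$. A *cell* is the concentric cube of side $t_i/2$ in such a subcube. Set $\mu=c_1a_i$ on the cells of level $i$. By (2.1) we have $\psi(a_i)\ge a_i$, so this level has mass between $2^{-d}c_1\psi(a_i)$ and $c_1\psi(a_i)\le c_1t_i^\alpha$.

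Choose $c_1$ so that the levels have total mass at most $1/16$. Spread the remaining mass uniformly on one further unit cube, the *core*. Place the levels successively, so that the distance from each level to the union of the core and the earlier levels exceeds the diameter of that union.

**The regression function.** Let $c_2\le1/4$ be an absolute constant, fixed below. Set $f=-c_2$ on the core. Independently on each cell of level $i$, set $f=c_2t_i$ with probability $1/16$, and $f=-c_2t_i$ otherwise.

**The assumptions.** The function $f$ is $1$-Lipschitz on the support, and extends to a $1$-Lipschitz map from $\mathbb R^d$ to $[-1,1]$. This gives A1. The bound on the masses of the levels gives A2. If $x$ lies in a cell and $r\le1$, the cells of its unit cube fill a volume $\gtrsim r^d$ of $B(x,r)$. The same holds for the core, which gives A3.

For A4, it suffices to check that $\sum_{i:a_i<u}\psi(a_i)\lesssim\psi(u)$. Split the indices according to the term that attains the minimum defining $a_i$. The numbers $k(t_i)/(nt_i^d)$ at least double with $i$, and the numbers $t_i^\alpha$ are geometric. By (2.1), each of the two sums is thus at most a constant times the supremum of its terms.

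**A favorable event.** Fix a query in a cell $\mathsf C$ of level $i$, and write $t=t_i$. The expected number of design points in $\mathsf C$ is at most $c_1k(t)$. If $c_1$ is small enough, Markov's inequality gives probability at least $1/2$ to the following event: $\mathsf C$ contains at most $k(t)/64$ design points, and the core contains at least $n/2$.

Fix such a design. We show that the probability of error, averaged over the prior, is bounded from below. Summing over the cells then gives a risk $\gtrsim\sum_it_i\psi(a_i)$, as required.

**Arbitrary classifiers.** Let $k(t)=t^{-2}$. The two laws of the labels obtained by flipping the sign on $\mathsf C$ have Kullback divergence at most $4c_2^2/64$. Their total variation distance is thus below $1/2$, and the averaged error probability is at least $1/32$.

**Linear votes.** The design determines the selected weights $w$, of size $k\in\mathcal K$. Condition on $f>0$ on $\mathsf C$. Let $w(\mathsf C)$ be the total weight of the points in $\mathsf C$, and let $A=\sum_{X_{(l)}\notin\mathsf C}w_l|f(X_{(l)})|$. The positive cells contribute at most $A/16$ to this sum on average, hence at most $A/4$ with prior probability at least $3/4$. In that case
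$$M:=\sum_lw_lf(X_{(l)})\le c_2t\,w(\mathsf C)-A/2 .$$

- If $k<t^{-2}$, then $M\le c_2k^{-1/2}$.
- If $k\ge t^{-2}$, then $k\ge k(t)$, and Cauchy–Schwarz gives $w(\mathsf C)\le1/8$. The first $\lceil n/2\rceil$ neighbors lie in the core or in levels at most $i$, where $|f|\ge c_2t$. They carry weight at least $1/2$. Hence $A\ge3c_2t/8$ and $M<0$.

The centered variable $\zeta=\sum_lw_lZ_l-M$ satisfies $\mathbb E\zeta^2\ge1/(2k)$ and $\mathbb E\zeta^4\le C/k^2$, with $C$ absolute. By Hölder's inequality, its negative part satisfies $\mathbb E\zeta_-=\mathbb E|\zeta|/2\gtrsim k^{-1/2}$. The Paley–Zygmund inequality then gives $\mathbb P(\zeta\le-c_3k^{-1/2})\ge c_3$ for an absolute $c_3>0$. With $c_2=\min\{c_3,1/4\}$, the vote errs on this event. ∎

#### A.1.2. Theorem 4.2 ii), lower bound

Fix a rule with $J$ slices, and put $T=400\,n^g\sup_{\mathcal F}\mathcal E(\Phi)$. Let $p_j$ be the probability that $\varphi_j$ returns $0$ on independent signs of mean $1/4$. We claim that, for every real $M\in[1,n]$ and every $U\subset\{1,\dots,J\}$,
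$$\sum_{j\in U}p_j\le\frac{e^{-M}}8\quad\Longrightarrow\quad\min_{j\notin U}p_j\le TM^{-g},\tag{A.1}$$
where a minimum over the empty set is read as $1$.

**Two laws with the same marginal.** Let $a=M/n$, and let $\Lambda$ be large. For $1\le l\le\lceil a^{g-1}\rceil$, let $\mathsf C_l^\pm$ be the unit cubes centered at $l\Lambda e_1\pm e_2$, where $e_1,e_2$ are the first two basis vectors. Give them density $a/16$. Their total mass is at most $a^g/4$. Spread the rest uniformly on the unit cube centered at $0$, to which we assign the index $l=0$.

Let $f_0\equiv1/4$. Let $f_1$ equal $1/4\pm1/2$ on $\mathsf C_l^\pm$ and $1/4$ on the central cube, with a Lipschitz extension. Both laws belong to $\mathcal F$. The set $G=\bigcup_l\mathsf C_l^-$ has mass at least $a^g/16$, and the pair $(X,\hat\jmath(X))$ has the same law under $f_0$ and $f_1$.

**First case: $\mathbb P(\hat\jmath\notin U\mid X\in G)\ge1/2$.** Under $f_0$, the ordered labels are independent of the design and of the query. Therefore
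$$\mathcal E(\Phi)=\frac14\sum_j\mathbb P(\hat\jmath=j)\,p_j\ge\frac{a^g}{128}\min_{j\notin U}p_j,$$
which gives (A.1).

**Second case: $\mathbb P(\hat\jmath\in U\mid X\in G)\ge1/2$.** Work under $f_1$, given $X\in G$. Write $X=l\Lambda e_1+\xi$ and $X_i=l_i\Lambda e_1+\xi_i$, where $l,l_i$ are the indices of the cubes. For $l_i\ne l$,
$$\|X_i-X\|=|l_i-l|\Lambda+\operatorname{sign}(l_i-l)\,\langle\xi_i-\xi,e_1\rangle+O(1/\Lambda).$$
Define a label sequence $\tilde Z$ by listing first the points with $l_i=l$, in their true order, and then the others, ordered by the first two terms of this expansion. The law of $(l,\xi,(l_i,\xi_i)_{i\le n})$ does not depend on $\Lambda$, and ties have probability zero. We can thus choose $\Lambda$ so that $\mathbb P(Z\ne\tilde Z)\le1/16$.

Condition on $X$, on the observations with $l_i=l$, and on the first coordinates of all other points. Each of these other points lies either in the central cube, or with equal probabilities in the two cubes of its pair. Their labels are therefore independent with mean $1/4$, and their order in $\tilde Z$ is fixed.

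The number $N_0$ of points with $l_i=l$ has mean $M/8$, so $\mathbb P(N_0>M)\le1/8$. Independent signs of mean $1/4$ give each word of length $N_0$ a probability at least $(3/8)^{N_0}\ge e^{-N_0}$. Hence
$$\mathbb P\big(\varphi_j(\tilde Z)=0,\ N_0\le M\big)\le e^Mp_j .$$
A union bound over $j\in U$ now gives
$$\mathbb P(\Phi(X)=1\mid X\in G)\ge\tfrac12-\tfrac1{16}-\tfrac18-\tfrac18=\tfrac3{16}.$$
Since $f_1=-1/4$ on $G$, we get $\mathcal E(\Phi)\ge3a^g/1024$. Thus $TM^{-g}\ge1$, and (A.1) holds again.

**Iteration.** Order the votes so that $p_1\le\dots\le p_J$. Put $p_{J+1}=1$ and $q_j=p_1+\dots+p_j$. Taking $U=\emptyset$ and $M=n$ in (A.1) gives $q_1\le Tn^{-g}$. Taking $U=\{1,\dots,j\}$ gives
$$q_j\le e^{-M}/8\quad\Longrightarrow\quad q_{j+1}\le(T+1)M^{-g}.$$
For $0\le j\le J$, let $y_j$ be the projection of $q_{j+1}^{-1/g}$ onto $[1,n]$. Then $y_J=1$. We may assume $T\le n^{g/2}$, so that $y_0\ge\sqrt n$.

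For $1\le j\le J$, take $M=g\log y_{j-1}-\log8$. If $M\ge1$, then $q_j\le y_{j-1}^{-g}=e^{-M}/8$, and so $M\le(T+1)^{1/g}y_j$. This last inequality is trivial if $M<1$. In both cases,
$$\log y_{j-1}\le\frac4g\,(T+1)^{1/g}\,y_j .$$
Lemma A.3 gives $T+1\gtrsim\ell_J^g$. Finally, $T\gtrsim1$ by Theorem 3.1 i). ∎

### A.2. Proofs of the upper bounds: Theorems 3.1 and 3.2

Condition on the query and the design, and write $\Delta=|f(X)|$. By symmetry, we treat $f(X)>0$.

**Majority votes.** Let $\varepsilon=\max\{R_{\hat k},\hat k^{-1/2}\}$. If $\Delta\ge4L\varepsilon$, the first $\hat k$ labels have means at least $\Delta/2$. Hoeffding's inequality then bounds the error probability by $\exp(-\Delta^2/(8\varepsilon^2))$. Thus Lemma A.2 applies. If $k(t)<\infty$, the event $\varepsilon>t$ implies $R_{k(t)}>t$, and Lemma A.1 proves Theorem 3.1 iii).

Now take $\mathcal K=\{1,\dots,n\}$. Then $\theta_{\mathcal K}\le2$ on $[n^{-1/2},1]$. For smaller $t$, the integrands of $I_n(\theta_{\mathcal K})$ and $I_n(1)$ both equal $t^\alpha$. This completes Theorem 3.1 i).

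**Sequential votes.** Let $\varepsilon$ be the minimum in (3.1), and write $K=\hat K$. Then $K\ge\hat k\ge\varepsilon^{-2}$. Suppose that $\Delta\ge4\max\{L,\sqrt{\alpha+2}\}\,\varepsilon$. The first $\hat k$ labels have means at least $\Delta/2$, and $b_{\hat k}\le\hat k\Delta/4$.

An error requires either $S_{\hat k}\le b_{\hat k}$, or $S_k\le-b_k$ for some $k\in\mathcal D_K$ with $k\le\hat k$. By Hoeffding's inequality, its probability is at most
$$e^{-\hat k\Delta^2/32}+\sum_{k\in\mathcal D_K}\Big(\frac kK\Big)^{\frac{\alpha+2}2}e^{-k\Delta^2/8}\lesssim e^{-\Delta^2/(32\varepsilon^2)}+(K\Delta^2)^{-\frac{\alpha+2}2}\lesssim\Big(\frac\varepsilon\Delta\Big)^{\alpha+2}.$$
So Lemma A.2 applies again.

Fix $t$ with $\theta=\theta_{\mathcal K}(t)<\infty$. The number $k'=t^{-2}(1+\log\theta)$ lies in $[1,k(t)]$, so some $k\in\mathcal D_{k(t)}$ lies in $[k',2k']$. It satisfies $(1+\log(k(t)/k))/k\le t^2$. By Lemma A.1,
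$$\mathbb P(\varepsilon>t)\le\mathbb P(R_k>t)\lesssim\psi\Big(\frac{1+\log\theta}{nt^{2+d}}\Big).$$
This proves Theorem 3.2. ∎

### A.3. Proof of Theorem 4.1 and of the upper bounds in Theorem 4.2

**One slice.** Take $\mathcal K=\{\lceil\epsilon_n^{-2}\rceil\}$ and substitute $t=\epsilon_ns$. We obtain
$$I_n(\theta_{\mathcal K})\lesssim\epsilon_n^{1+\alpha}\Big(1+\int_1^\infty\frac{ds}{s^{gd}}\Big),\qquad I_n(1+\log\theta_{\mathcal K})\lesssim\epsilon_n^{1+\alpha}\Big(1+\int_1^\infty\frac{(1+\log s)^g}{s^{g(2+d)}}\,ds\Big).$$
This proves part i) of both theorems.

**A constraint on every list.** Let $g\le1/d$. To a risk level $v\in(0,1)$ we associate
$$K_v=v^{-2/(1+\alpha)},\qquad T_v=nv^{1/g}.$$
Let $\#\mathcal K\le J$. Integrating over $[t/2,t]$ shows that $t\min\{t^\alpha,(k(t)/(nt^d))^g\}\le CI_n(\theta_{\mathcal K})$ for all $t\le1$, with $C\ge1$. For the lower bounds, put $v=2CI_n(\theta_{\mathcal K})$. We may assume $v<1$.

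For $K_v^{-1/2}\le t\le1$ we have $t^{1+\alpha}\ge v$. On this range, the minimum is therefore attained by its second term, and $k(t)\le T_vt^{-2\rho}$.

Let $1=k_0<k_1<\cdots$ enumerate $\mathcal K\cup\{1\}$. As $k(K_v^{-1/2})$ is finite, there is a first index $j_*\in[1,J]$ with $k_{j_*}\ge K_v$. Letting $t$ increase to $k_{j-1}^{-1/2}$ gives
$$k_j\le T_v\,k_{j-1}^\rho\qquad(1\le j\le j_*).\tag{A.2}$$

**Theorem 4.1 iii).** By (A.2), $T_v>1$ and $K_v\le T_v^{s_J}$. This is the lower bound $v\ge n^{-\gamma_J}$.

For the upper bound, take $v=n^{-\gamma_J}$, so that $K_v=T_v^{s_J}$. The exponents $\gamma_J$ increase to a limit $\gamma_\infty$, equal to $(1+\alpha)/(2+d+\alpha/g)$ if $\rho<1$ and to $g$ if $\rho>1$. In particular $K_v\le n$.

Put $\omega_j=2^{j-J}$ if $\rho<1$, and $\omega_j=2^{-j}$ if $\rho>1$. Define $x_0=1$ and $x_j=C_1\omega_jT_vx_{j-1}^\rho$. Since $\sum_{j\le J}\rho^{J-j}\log(1/\omega_j)\lesssim s_J$, a large constant $C_1$ ensures $x_J\ge K_v$. Use the list $\{\min(\lceil x_j\rceil,n):1\le j\le J\}$.

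For $K_v^{-1/2}\le t<1$, the first $j$ with $x_j\ge t^{-2}$ satisfies $k(t)\le2x_j$ and $t<x_{j-1}^{-1/2}$. Therefore
$$I_n(\theta_{\mathcal K})\lesssim v+\sum_{j=1}^J\int_0^{x_{j-1}^{-1/2}}\Big(\frac{x_j}{nt^d}\Big)^gdt\lesssim v+\sum_{j=1}^J\Big(\frac{x_j}{nx_{j-1}^\rho}\Big)^g\lesssim v .$$
The criterion on $J_n$ follows from $\delta_n\asymp n^{-\gamma_\infty}$ and $\gamma_\infty-\gamma_J\asymp e^{-J|\log\rho|}$.

**Theorem 4.1 ii).** Here $\rho=0$, and the claimed rate is $v_*=(\ell_J/n^g)^{(1+\alpha)/(1+\alpha+2g)}$.

For the lower bound we may assume $v\le v_*$, so that $K_v\ge n^c$ for some constant $c>0$. Put $y_j=\max\{K_v/k_j,1\}$. For $K_v/y_{j-1}<t^{-2}\le K_v/y_j$ and $j\le j_*$, the integrand of $I_n(\theta_{\mathcal K})$ equals $(k_j/n)^g/t$. Integrating gives
$$\log(y_{j-1}/y_j)\le By_j^g,\qquad B=2(T_v/K_v)^g .$$
By (A.2), $B\ge2$, so $\log y_{j-1}\le2By_j$. Since $y_0=K_v$ and $y_{j_*}=1$, Lemma A.3 gives $B\gtrsim\ell_{j_*}\ge\ell_J$. This means $v\gtrsim v_*$.

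For the upper bound, let $K=K_{v_*}\in[n^c,n]$. We may assume $J\le\log^*n$, so that $\sum_{j\le J}\ell_j^{-1}\lesssim1$. Put $x_0=1$, $x_J=K$, and $x_j=K\ell_j^{-2d}$ for $0<j<J$. Then $\log(K/x_{j-1})\lesssim\ell_j$. The list $\{\lceil x_j\rceil:1\le j\le J\}$ gives
$$I_n(\theta_{\mathcal K})\lesssim v_*+\sum_{j=1}^J\Big(\frac{x_j}n\Big)^g\ell_j= v_*+\Big(\frac Kn\Big)^g\Big(\ell_J+\sum_{0<j<J}\ell_j^{-1}\Big)\lesssim v_* .$$

**Theorem 4.1 iv).** If $J\ge c\log n$, the list $\{\lceil n^{j/J}\rceil:1\le j\le J\}$ keeps $\theta_{\mathcal K}$ bounded on $[n^{-1/2},1]$. It therefore attains the rate $\delta_n$.

Conversely, suppose that $I_n(\theta_{\mathcal K})=O(n^{-g}\log n)$. Then $K_v\ge n^{2c}$ for some $c>0$, and
$$\int_{n^{-c}}^1\theta_{\mathcal K}(t)^g\,\frac{dt}t=O(\log n).$$
By Markov's inequality, for some constant $C$ the set $\{\theta_{\mathcal K}\le C\}$ has $dt/t$-measure at least $(c/2)\log n$. It is covered by the sets $\{t:1\le kt^2\le C\}$, $k\in\mathcal K$, each of measure at most $(\log C)/2$. Hence $J\ge c\log n/\log C$.

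**Theorem 4.2 ii), upper bound.** Assume again that $J\le\log^*n$. Put $s=1-g(2+d)>0$, $x_0=n$, $x_J=1$, and $x_j=\ell_j^{2(g+1)/s}$ for $0<j<J$. Use the $J$ horizons $\min(\lceil x_j\rceil,n)$, $0\le j<J$.

For $n^{-1/2}\le t<1$, let $j\ge1$ be the first index with $x_j<t^{-2}$. Then $k(t)\le2x_{j-1}$, and so $1+\log\theta_{\mathcal K}(t)\lesssim\ell_j$. Consequently
$$I_n(1+\log\theta_{\mathcal K})\lesssim n^{-1/2}+n^{-g}\sum_{j=1}^J\ell_j^g\,x_j^{-s/2}\lesssim n^{-g}\Big(\ell_J^g+\sum_{0<j<J}\ell_j^{-1}\Big)\lesssim\Big(\frac{\ell_J}n\Big)^g.$$
Theorem 3.2 concludes the proof. ∎

### A.4. Proof of Theorem 4.3

Put $\nu=n\mathbb P_X$, $m=n\mu$ and $N=n^{1-g}$, and let $|A|$ denote the Lebesgue measure of a set $A$. Assumptions A3 and A4 give
$$\nu(B(x,r))\ge\kappa m(x)r\quad(r\le1),\qquad m\le n/\kappa,\qquad\nu(m\le u)\lesssim Nu^g .$$
We must prove that $n\mathcal E(\Phi)\lesssim N$.

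**Step 1: reduction to one value of $K$.** Suppose that $m(x)$ exceeds a large constant, and let $K$ be the largest power of two not exceeding $m(x)^{2/3}$. Then $K\le n/4$. By Chernoff's bound, outside an event of probability $e^{-K/4}$, we have $R_K\le2K/(\kappa m(x))\lesssim K^{-1/2}$. The first $K$ labels then have means $f(x)+O(K^{-1/2})$.

By the inequalities of Hoeffding and McDiarmid, outside a further event of probability $O(Ke^{-c\lambda^2})$,
$$|S_k-kf(x)|\le\tfrac14\lambda\sqrt k\quad(k\le K),\qquad\sum_{i<K}Z_iZ_{i+1}\le Kf(x)^2+\tfrac12\lambda\sqrt K .$$
These inequalities imply (4.1). So this $K$ is rejected with probability $O(1/m(x))$. Since $\int\min(1,1/m)\,d\nu\lesssim N$, we obtain $n\mathcal E(\Phi)\lesssim N+\sum_KE_K$, where $K\le n/4$ runs over the powers of two and
$$E_K=\int_{1\le m\le(2K)^{3/2}}|f(x)|\;\mathbb P\big(K\text{ is accepted at }x,\ f(x)S_K\le0\big)\,\nu(dx).$$
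It suffices to show that $E_K\lesssim NK^{-c}$ for some $c>0$. This is immediate for bounded $K$, so we fix a large $K$. We write $a\preceq b$ for $a\le C\lambda^Cb$.

Call a point of the domain of integration *bad* if the probability above exceeds $1/K$. The other points contribute $\lesssim NK^{3g/2-1}\le NK^{-1/2}$ to $E_K$.

**Step 2: properties of bad points.** Let $r(x)$ be the smallest radius such that the window $B_x=B(x,r(x))$ has $\nu$-mass $K$. Define
$$\bar f(x)=\frac1K\int_{B_x}f\,d\nu,\qquad\sigma_x(A)=\int_A\big(f-\bar f(x)\big)\,d\nu .$$
A *ring* around $x$ is a set $\{z:r_1\le|z-x|\le r_2\}\subset B_x$. We show that every bad $x$ has three properties.

(a) $\operatorname{sign}(f(x))\,\bar f(x)\preceq K^{-1/2}$.

(b) $|\sigma_x(B(x,r))|\preceq1+\sqrt{\nu(B(x,r))}$ for all $r\le r(x)$.

(c) For $0<\varepsilon\le1\le M$, any family of disjoint rings around $x$, each with $\nu\le M$ and $|\sigma_x|>\varepsilon$, has cardinality $\preceq\sqrt K\,(M/\varepsilon)^3$.

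The variables $U_i=\nu(B(x,|X_i-x|))$ are independent and uniform on $[0,n]$. Let $h(u)=\mathbb E[2Y_i-1\mid U_i=u]-\bar f(x)$ for $u\le K$, and $h(u)=0$ for $u>K$. Balls and rings around $x$ correspond to intervals of $[0,K]$. Under this correspondence, $\nu$ becomes length and $\sigma_x$ becomes $h(u)\,du$.

Let $n_u=\#\{i:U_i\le u\}$. Bernstein's inequality at the integers $u\le K$, followed by interpolation, shows that with probability $1-O(K^{-2})$,
$$|n_u-u|+\Big|S_{n_u}-n_u\bar f(x)-\int_0^uh\Big|\preceq1+\sqrt u\qquad\text{for all }u\le K.\tag{A.3}$$

For a finite labeled configuration in $[0,K]$, let $F$ be the sum of $(Z-\bar f(x))(Z'-\bar f(x))$ over pairs of consecutive points, with labels $Z,Z'$. Put $H(u)=\int_0^uh(s)e^{s-u}ds$, so that $h=H+H'$. For a Poisson process of unit intensity, with the same conditional label law as the sample,
$$\mathbb EF=\iint_{s<u}h(s)h(u)e^{s-u}\,ds\,du=\int_0^\infty hH=\int_0^\infty H^2 .$$
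Adding or deleting a point changes $F$ by at most $12$. The mean of $F$ over $k$ independent points is therefore within $12(|k-K|+\sqrt K)$ of $\int H^2$. Apply McDiarmid's inequality given $n_K$. With probability $1-O(K^{-2})$, the sample points in the window satisfy
$$\Big|F-\int_0^\infty H^2\Big|\preceq\sqrt K.\tag{A.4}$$

Since $x$ is bad, some sample satisfies (4.1), (A.3), (A.4) and $f(x)S_K\le0$ together. As $\int_0^Kh=0$, (A.3) at $u=K$ gives $|S_K/K-\bar f(x)|\preceq K^{-1/2}$. This proves (a). With the first test in (4.1), it also gives $|S_k-k\bar f(x)|\preceq\sqrt k$ for all $k\le n_K$. Then (A.3) gives (b).

Next, up to an error $O(1+|n_K-K|)$, $F$ equals the second statistic in (4.1) plus $K(S_K/K-\bar f(x))^2$. Hence $\int H^2\preceq\sqrt K$ by (A.4).

A ring as in (c) corresponds to an interval $[u_1,u_2]$ of length between $\varepsilon/2$ and $M$. Since $\int_{u_1}^{u_2}h=\int_{u_1}^{u_2}H+H(u_2)-H(u_1)$, we have $|H|\ge\varepsilon/(3M)$ somewhere on it. As $H$ is $4$-Lipschitz, the interval contributes $\gtrsim(\varepsilon/M)^3$ to $\int H^2$. This proves (c).

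**Step 3: small margins.** Let $x$ be bad and $\Delta=|f(x)|$. We claim that $m(x)\Delta^3\preceq1$. If $\Delta$ is at most twice the bound in (a), this follows from $m(x)\lesssim K^{3/2}$.

Otherwise, $f-\bar f(x)$ has constant sign and modulus at least $\Delta/4$ on $B=B(x,\Delta/(8L))$. Since $\sigma_x(B_x)=0$, we have $B\subset B_x$. Then (b) gives $\nu(B)\preceq\Delta^{-2}$, and A3 gives the claim.

Put $Q=K^{1/3000}$. Summing over dyadic values of $\Delta$, the bad points with $\Delta<1/Q$ contribute $\preceq NQ^{-(1-3g)}$ to $E_K$. By symmetry, it remains to treat the set $A$ of bad points with $f\ge1/Q$. On $A$,
$$1\le m\le Q^4,\qquad r(x)\ge Q^{-2},\qquad\bar f\le1/(4Q).$$
It is therefore enough to prove that $|A|\lesssim NQ^{-5}$.

**Step 4: most points of $A$ have a close partner.** The radius $r(x)$ is $1$-Lipschitz. Hence $a(x)=\nu((-\infty,x-r(x)])$ is nondecreasing. Moreover $|\bar f(x)-\bar f(x')|\le2|a(x)-a(x')|/K$.

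Windows whose values of $a$ differ by more than $K$ are disjoint. By Lemma A.4 i), $\lfloor a(x)/\sqrt K\rfloor$ thus takes $\lesssim NQ^2K^{g-1/2}\le NQ^2$ values on $A$. By Lemma A.4 iii), $\lfloor Q^2x\rfloor$ also takes $\lesssim NQ^2$ values on $A$. Both functions are monotone, so together they cut $A$ into $\lesssim NQ^2$ pieces.

Discard the pieces of diameter at most $2Q^{-7}$, whose total measure is $\lesssim NQ^{-5}$. Each remaining $x$ has a partner $x'\in A$ with
$$Q^{-7}\le|x-x'|\le Q^{-2},\qquad|\bar f(x)-\bar f(x')|\le2/\sqrt K .$$

Put $D=Q^{21}$ and $\mathcal H(u)=\{z:\nu(B(z,2D))\ge u\}$. Lemma A.4 ii) gives $|\mathcal H(u)|\lesssim NDu^{-2/3}$ for $u\ge1$. We may therefore also discard $\mathcal H(Q^{39})$. Split what remains of $A$ into $O(Q^{39})$ classes, on each of which $\bar f$ varies by at most $Q^{-39}$.

**Step 5: an anomaly cannot be hidden from both partners.** Fix a class $\Gamma$ and a point $x\in\Gamma$, with partner $x'$. We claim that
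$$|\Gamma\cap B_x|\le|\mathcal H(Q^{99})\cap B_x|+Q^{430}\sqrt K.\tag{A.5}$$
Set aside the points $y$ within distance $3D$ of $x$ or of an endpoint of $B_x$, which have measure $O(D)$. Set aside also those with $2x-y\in\mathcal H(Q^{99})$, which account for the first term in (A.5).

Let $y$ be any other point of $\Gamma\cap B_x$. For a closed interval $I\subset B(y,D)$, the sets $I\cup(2x-I)$ and $I\cup(2x'-I)$ are rings around $x$ and $x'$, of mass at most $2Q^{99}$. Call $I$ *visible* if $\sigma_x$ of the first ring, or $\sigma_{x'}$ of the second, exceeds $Q^{-37}$ in modulus.

Suppose that no such $I$ is visible, and put $t=|x-x'|$. The reflection of $I$ through $x$ equals the reflection of $I+2(x'-x)$ through $x'$. So, whenever $I$ and $I+2t$ both lie in $B(y,D)$,
$$|\sigma_x(I)-\sigma_x(I+2t)|\le2Q^{-37}+4Q^{99}/\sqrt K\le3Q^{-37}.$$
On $I_0=B(y,t)$ we have $f-\bar f(x)\ge1/(2Q)$. By A3, $\sigma_x(I_0)\ge\kappa t/(2Q)\ge\kappa Q^{-8}/2$.

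Each translate $I_0+2jt$ contained in $B(y,D)$ is reached in at most $Q^{28}$ steps, with total error at most $3Q^{-9}$. It therefore has $\sigma_x$-measure at least $\kappa t/(4Q)$. These translates tile a ball $B$ centered at $y$, of radius at least $D/2$. Hence $\sigma_x(B)\gtrsim Q^{20}$.

On the other hand, $\nu(B)<Q^{39}<K$, so $B\subset B_y$. Since $x$ and $y$ are in the same class, property (b) at $y$ gives
$$|\sigma_x(B)|\le|\sigma_y(B)|+1\preceq Q^{39/2}.$$
This is a contradiction for large $K$.

Thus $B(y,D)$ contains a visible interval. Points $y$ on the same side of $x$ and more than $2D$ apart yield disjoint rings. By (c), applied at $x$ and at $x'$, any such family has $\preceq\sqrt K\,Q^{408}$ points. The points $y$ under consideration therefore have measure $\preceq\sqrt K\,Q^{429}$, and (A.5) follows.

**Step 6: covering.** Any compact subset of $\Gamma$ is covered by the interiors of finitely many windows $B_x$ with $x\in\Gamma$. A minimal such cover has overlap at most two. By Lemma A.4 i), it has $\lesssim NQ^2K^{-2/3}$ members. Summing (A.5) gives
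$$|\Gamma|\lesssim|\mathcal H(Q^{99})|+NQ^{432}K^{-1/6}\lesssim N(Q^{-45}+Q^{-68}).$$
There are $O(Q^{39})$ classes. Adding the discarded sets, we obtain $|A|\lesssim NQ^{-5}$. ∎

### A.5. Technical results

**Lemma A.1.** *For a random query $X$, an integer $1\le k\le n$ and $0<t\le1$, we have $\mathbb P(R_k>t)\lesssim\psi(k/(nt^d))$.*

*Proof.* Put $a=2k/(\kappa nt^d)$. If $\mu(x)\ge2^ia$ with $i\ge0$, the number of design points in $B(x,t)$ has mean at least $2^{i+1}k$, by A3. Chernoff's bound then gives $\mathbb P(R_k>t\mid X=x)\le e^{-2^i/4}$. By A4 and (2.1),
$$\mathbb P(R_k>t)\lesssim\psi(a)+\sum_{i\ge0}\psi(2^{i+1}a)\,e^{-2^i/4}\lesssim\psi\big(k/(nt^d)\big).\qquad∎$$

**Lemma A.2.** *Let $\varepsilon>0$ be a function of the query and the design, and let $\Delta=|f(X)|$. Suppose that the conditional probability of $\{\Phi(X)\ne\Phi^*(X)\}$ is $\lesssim(\varepsilon/\Delta)^{\alpha+2}$. Then*
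$$\mathcal E(\Phi)\lesssim\int_0^1\min\{t^\alpha,\mathbb P(\varepsilon>t)\}\,dt .$$

*Proof.* For $\Delta>0$,
$$\Delta\min(1,\varepsilon/\Delta)^{\alpha+2}=(\alpha+2)\int_0^1(t/\Delta)^{\alpha+1}\mathbf 1_{\{t<\min(\varepsilon,\Delta)\}}\,dt .$$
The expectation of the integrand is at most $\mathbb P(\varepsilon>t)$. By A2, it is also $\lesssim\sum_{i\ge0}2^{-i(\alpha+1)}(2^{i+1}t)^\alpha\lesssim t^\alpha$. ∎

**Lemma A.3.** *Let $0<c\le1/2$, $B\ge1$ and $y_0,\dots,y_J\ge1$. If $y_0\ge n^c$, $y_J=1$ and $\log y_{j-1}\le By_j$ for $1\le j\le J$, then $B\ge c\,\ell_J$.*

*Proof.* Suppose that $B<c\ell_J$. Then $\ell_J>2$, so $\ell_j=\log\ell_{j-1}$ for all $j\le J$. We show by induction that $By_j\ge c\ell_j$. For $j=1$, this follows from $y_0\ge n^c$. If it holds for $j-1$, then $y_{j-1}\ge\ell_{j-1}/\ell_J$, and so $By_j\ge\ell_j-\log\ell_J\ge\ell_j/2$. The case $j=J$ is a contradiction. ∎

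**Lemma A.4.** *In the setting of Section A.4, let $u>0$ and $0<s\le1\le D$.*

i) *A family of intervals with overlap at most two, each of length at least $s$ and of $\nu$-mass at least $u$, has $\lesssim Nu^{g-1}/s$ members.*

ii) $|\{z:\nu(B(z,2D))\ge u\}|\lesssim NDu^{g-1}$.

iii) *The set $\{m\ge1\}$ meets $\lesssim N$ of the intervals $[i,i+1)$, $i\in\mathbb Z$.*

*Proof.* Put $v_i=\nu([i,i+1))$ and $G(u)=\#\{i:v_i>u\}$. By A3, $m\le(v_{i-1}+v_i+v_{i+1})/\kappa$ on $[i,i+1)$. By A4, the indices with $\max(v_{i-1},v_i,v_{i+1})\le u$ thus carry total mass $\lesssim Nu^g$. There are at most $3G(u)$ other indices.

Apply this at the level $bu$, where $b=6^{1/(1-g)}$. We obtain $G(u)\le CNu^{g-1}+3G(bu)$. Since $G$ vanishes beyond $n$, iteration gives $G(u)\lesssim Nu^{g-1}$. Hence
$$\sum_i\min(v_i,u)\lesssim Nu^g .$$

If an interval has mass at least $u$, the sum of $\min(v_i,u)$ over the unit intervals meeting it is at least $u$. For i), sum this inequality over the family, noting that each unit interval meets $O(1/s)$ members. For ii), apply it to $B(z,2D)$ and integrate in $z$. For iii), note that $v_{i-1}+v_i+v_{i+1}\ge\kappa$ whenever $[i,i+1)$ meets $\{m\ge1\}$. ∎

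## Appendix B. The smooth discriminant analysis model

In this model $n$ is even, $\mathbb P(Y=1)=1/2$, and exactly $n/2$ points are drawn from each class. Up to ordering, the sample is the i.i.d. sample conditioned on $\mathcal A=\{\sum_iY_i=n/2\}$. Write $\mathcal E^{\rm Binom}$ for the corresponding excess risk.

In [GKM16], the conditioning is removed by dividing by its probability, which costs a logarithm in the rate. This loss is avoided by first revealing the neighbors.

**Proposition B.1.** *If $\Phi(x)$ depends on the sample only through the positions and labels of the $K=\lfloor n/4\rfloor$ nearest neighbors of $x$, then $\mathcal E^{\rm Binom}(\Phi)\le C\,\mathcal E(\Phi)$ for an absolute constant $C$.*

*Proof.* Fix $x$, and condition the i.i.d. sample on these $K$ neighbors. The number of ones among the other labels is then binomial, with $n-K$ trials. The event $\mathcal A$ requires it to take a value $j$ with $j\ge n/4$ and $n-K-j\ge n/4$. By Stirling's formula, this has probability $O(n^{-1/2})$, whatever the success probability. Since $\mathbb P(\mathcal A)\ge cn^{-1/2}$, the law of the $K$ neighbors given $\mathcal A$ has a bounded density with respect to their unconditional law. Apply this to the event $\{\Phi(x)\ne\Phi^*(x)\}$ and integrate against $|f|\,d\mathbb P_X$. ∎

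Capping a list at $\lfloor n/4\rfloor$ increases the integrals $I_n$ by at most $O(n^{-(1+\alpha)/2})=O(\delta_n)$. All the upper bounds of Sections 3 and 4 therefore hold, with capped lists, in the two-sample model.
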